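# Channel Attention Selects the Degree of a Spherical Polynomial with an Optimal Three-Phase Sample–Memory Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of channel selection when the target is a spherical polynomial of unknown degree $\ell_0\le L=\Theta(1)$ on the unit sphere in $\mathbb R^d$. Yang's selector for two-layer networks with channel attention is guaranteed to succeed only when the sample size $n$ and the width are both at least of order $d^L\log d$. We determine, up to logarithmic factors, how far these requirements can be lowered together. Consider any training procedure that holds $B$ bits and makes $T$ passes over the data, and let $R=BT$. At constant signal strength, deciding the channels up to degree $k$ requires
$$n=\tilde\Omega\Big(\max\Big\{d^{k/2},\ \min\Big\{\frac{d^k}{\sqrt R},\ \frac{d^{k+1}}{R}\Big\}\Big\}\Big)$$
samples, whatever the architecture, loss and optimizer. A one-step selector with channel attention attains this bound for $B\gtrsim d\log d$. For $k\ge3$ there are three phases. Random first-layer weights are optimal up to $R=d^2$. Beyond that point it is optimal to store training inputs as first-layer weights. Beyond $R=d^{k/2+1}$ further memory does not help. We also prove that, with a frozen first layer of width $m\ll d^{k/2}/\log d$, arbitrarily many exact gradient steps still need $\tilde\Omega(d^k/\sqrt m)$ samples.

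## 1 Introduction

Low-degree polynomials on the sphere are a standard test of what neural networks gain over fixed kernels. Kernel methods need about $d^{\ell_0}$ samples to learn degree $\ell_0$ [2], and feature learning does better on targets with low-dimensional structure [3]. For general polynomials, Yang [1] proposes to learn the degree itself. Each channel of the activation carries one harmonic degree, one step of gradient descent (GD) on each layer selects the informative channels, and a second training stage fits the target. A related training procedure is analyzed in [4].

The selection guarantee [1, Theorem 3.1] needs both the sample size and the width to be at least of order $d^L\log d$, where $L$ is the largest candidate degree. When $L>\ell_0$, this is more than the $d^{\ell_0}$ samples needed for the regression itself. One would prefer to choose the size of the final network using few samples and a small pilot network. Results on dense linear models [5, 6] suggest that $d^{k/2}$ samples detect a degree-$k$ component, but they do not restrict the size of the learner.

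We find the optimal tradeoff between the two resources. Our main result, Theorem 4.1, is a lower bound for all training procedures with bounded memory and any number of passes. Theorem 3.1 matches it up to logarithms within the architecture of [1]. To our knowledge, this is the first tight sample–memory tradeoff for identifying the degree of a polynomial regression function in high dimension.

**When Feature Learning Helps Channel Selection.** A frozen random neuron needs one trainable number. A neuron that stores a training input needs about $d$. With $m$ neurons, the first kind reduces the sample size from $d^k$ to $d^k/\sqrt m$, and the second reduces it to $d^k/m$. Our lower bound shows that no other way of learning features improves on the better of the two at a given memory budget.

Section 2 gives the setup and Section 3 the selector. Section 4 states the lower bounds, and Section 5 outlines their proofs. Complete proofs and further related work are in the appendix.

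**Notations.** Let $d\ge3$. The vector $Y_\ell(x)\in\mathbb R^{N_\ell}$ lists an orthonormal basis of the degree-$\ell$ spherical harmonics under the uniform probability measure on $\mathbb S^{d-1}$. The dimension $N_\ell\asymp d^\ell$ increases with $\ell$. The Gegenbauer polynomial $P_\ell$ is normalized by $P_\ell(1)=1$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, depend only on $L$ and the constant $\gamma$ below. A tilde hides powers of $\Lambda=\log(nd/\rho)$, where $\rho$ is the signal strength.

## 2 Problem Setup

### 2.1 Two-Layer Neural Network with Channel Attention

The network of [1] has first-layer directions $q_r\in\mathbb S^{d-1}$, second-layer weights $a$, and attention weights $\tau$:
$$f(\tau,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sum_{\ell=0}^L\tau_\ell P_\ell(\langle x,q_r\rangle).\tag{1}$$

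We observe $y_i=f^*(x_i)+w_i$ for $i\le n$, where $n$ is even and the $x_i$ are i.i.d. uniform. The $w_i$ are i.i.d., independent of the inputs, centered, and sub-Gaussian with variance proxy $1$. Their law is otherwise unknown. A target of degree $\ell_0\in\{0,\dots,L\}$ is *admissible* if
$$f^*=\sum_{\ell\le\ell_0}\beta_\ell^\top Y_\ell,\qquad \beta_{\ell,j}^2\ge\frac{\rho}{N_\ell}\ \text{ for all }\ell\le\ell_0,\ j\le N_\ell,\qquad \|f^*\|_{L^2}\le\gamma.\tag{2}$$
Here $\rho\in(0,1/4]$ may depend on $d$, and $\gamma\ge\sqrt L$ is a constant.

The middle condition is the minimum absolute value condition of [1], with $\rho=\beta_0^2$. That paper bounds an RKHS norm, which dominates the $L^2$ norm. The hard targets in Theorems 4.1 and 4.2 meet the middle condition with equality, so their RKHS norm is the smallest possible. Both theorems therefore apply to the class of [1] whenever it contains a target of degree $k$.

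### 2.2 Channel Selection with Bounded Resources

Fix $1\le k\le L$. A selector with output $\hat\ell$ *resolves channel $k$* if, for every admissible target and noise law,
$$\Pr\big[\min\{\hat\ell,k\}=\min\{\ell_0,k\}\big]\ge 2/3.$$
Such a selector identifies every degree below $k$. The case $k=L$ is the full selection task of [1].

**Definition 2.1.** A *$(B,T)$-selector* keeps a state in $\{0,1\}^B$ and reads the examples $T$ times in a fixed order. Each new state is an arbitrary measurable function of the old state, the current example, the step number, and a random object $\omega$ independent of the data. The output depends on the final state and $\omega$. We write $R=BT$.

This is the usual multi-pass streaming model; see, for example, [10]. Frozen random weights belong to $\omega$ and cost no memory. The model includes full-batch GD and cyclic mini-batch methods for any network and loss. In those cases $B$ counts the bits of the trainable weights, the gradient accumulators and the optimizer state.

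Our second model places no limit on time or precision. Let $I,I'$ be the two halves of the sample, and let $\mathcal L_H(\tau,a)=\frac1{2|H|}\sum_{i\in H}(f(\tau,a,x_i)-y_i)^2$.

**Definition 2.2.** A *gradient selector of width $m$* chooses $q_1,\dots,q_m$ independently of the data. Its output is an arbitrary randomized function of these directions, the inputs $x_i$, and the entire gradient fields $\nabla_{\tau,a}\mathcal L_I$ and $\nabla_{\tau,a}\mathcal L_{I'}$.

The selector of [1] is a gradient selector, as is any continuation of it by further GD steps.

## 3 Channel Selection by Gradient Descent

Let $\nu_\ell=\|\beta_\ell\|^2$, with $\beta_\ell=0$ for $\ell>\ell_0$. Averaged over the first layer, the attention weight computed in [1] equals $\|n^{-1}\sum_iy_iY_\ell(x_i)\|^2$. Its mean is
$$(1-1/n)\nu_\ell+N_\ell\,\mathbb E[y^2]/n,$$
so it has a large bias unless $n\gg N_\ell$. We remove the bias by using different halves of the sample for the two layers.

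**Algorithm 1 (Split-sample channel selection).** For each $\ell=1,\dots,L$:

1. Set the neurons from $I$ in one of two ways.
   - *Random neurons.* Draw the $q_r$ uniformly and independently, and put $a_r=\frac{2N_\ell}{n\sqrt m}\sum_{i\in I}y_iP_\ell(\langle x_i,q_r\rangle)$. This is one GD step on $\mathcal L_I$ from $a=0$, with only channel $\ell$ active.
   - *Stored neurons.* Put $q_r=x_r$ and $a_r=y_r/\sqrt m$ for $r\le m\le n/2$.
2. Take one GD step on $\mathcal L_{I'}$ from $\tau=0$:
$$\tau_\ell=\frac{2N_\ell}{n\sqrt m}\sum_{r=1}^m\sum_{i\in I'}a_ry_iP_\ell(\langle x_i,q_r\rangle).$$

Return the largest $\hat\ell\ge0$ such that $\tau_1,\dots,\tau_{\hat\ell}\ge\rho/2$.

Each pass handles a new group of neurons and adds its contribution to $\tau_\ell$. For a suitable constant $C_1$, the total widths are
$$m_{\rm ran}=\min\Big\{T\Big\lfloor \frac{B}{C_1\Lambda}\Big\rfloor,\ n^2\Big\},\qquad m_{\rm sto}=\min\Big\{T\Big\lfloor \frac{B}{C_1d\Lambda}\Big\rfloor,\ \frac n2\Big\}.$$
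For each channel, the algorithm uses the variant with the smaller of the two known numbers
$$E_{\rm ran}=\frac1{\rho n}+\frac{N_\ell}{\rho^2n^2}+\frac1{m_{\rm ran}}+\frac{N_\ell^2}{\rho^2n^2m_{\rm ran}},\qquad E_{\rm sto}=\frac1{\rho m_{\rm sto}}+\frac{N_\ell}{\rho^2n\,m_{\rm sto}}.\tag{3}$$

Define
$$n_k(R)=\max\Big\{\frac{d^{k/2}}{\rho},\ \min\Big\{\frac{d^k}{\rho\sqrt R},\ \frac{d^{k+1}}{\rho^2R}\Big\}\Big\}.\tag{4}$$

**Theorem 3.1.** For every sufficiently large constant $C_*$, if $B\ge C_*d\Lambda$ and $n\ge C_*\Lambda\,n_k(BT)$, then Algorithm 1 is a $(B,T)$-selector that resolves channel $k$. Its failure probability is $O(1/C_*)$. When $BT\le d^2/\rho^2$, the condition $B\ge C_*\Lambda$ suffices.

The algorithm does not need to know $k$. It finds $\ell_0$ at the sample size given by $k=\min\{\ell_0+1,L\}$, so a conservative choice of $L$ affects only the constants.

## 4 Main Result

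**Theorem 4.1.** For all $B,T\ge1$, every $(B,T)$-selector that resolves channel $k$ satisfies
$$n\ge c\,\Lambda^{-2k-6}\,n_k(BT).$$

Together with Theorem 3.1, this gives the sample complexity $\tilde\Theta(n_k(BT))$. In particular, once the memory can hold a constant number of examples, only the product of memory and passes matters.

*Table 1. Resolving channel $k\ge2$ at constant $\rho$, with $B\ge C_*d\Lambda$.*

| Result | Resources | Sample size | First layer |
|---|---|---|---|
| [1, Theorem 3.1] | width at least $d^L\log d$ | guarantee needs at least $d^L\log d$ | random |
| Theorems 3.1, 4.1 | $R\le d^2$ | $\tilde\Theta(d^k/\sqrt R)$ | random |
| Theorems 3.1, 4.1 | $d^2\le R\le d^{k/2+1}$ | $\tilde\Theta(d^{k+1}/R)$ | stored |
| Theorems 3.1, 4.1 | $R\ge d^{k/2+1}$ | $\tilde\Theta(d^{k/2})$ | stored |

For general $\rho$, the middle phase is $d^2/\rho^2<R<d^{k/2+1}/\rho$. It is nonempty exactly when $\rho>d^{1-k/2}$, which requires $k\ge3$. For weaker signals, random neurons are optimal at every budget.

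The next theorem shows that longer training cannot compensate for a frozen first layer.

**Theorem 4.2.** If a gradient selector of width $m\le c\,d^{k/2}/(\rho\Lambda)$ resolves channel $k$, then
$$n\ge \frac{c\,d^k}{\rho\Lambda\sqrt m}.$$

For example, take constant $\rho$, $k=6$ and $m=d^2$. With a frozen first layer, about $d^5$ samples are necessary however long the network is trained, and random neurons attain this. Stored neurons need about $d^4$ samples and one pass. No one-pass training of all $O(md)$ weights at logarithmic precision does better.

**Remark 4.3.** The following complements are proved in Section C.4.

1. *Known noise saves at most one degree.* If the noise is known to be $\mathcal N(0,1)$ and $k\ge2$, Theorem 4.1 holds with $n_{k-1}$ in place of $n_k$.
2. *A bounded number of reshuffles does not help.* If the passes use $K$ different data-independent orders, Theorem 4.1 holds with an extra factor $(C\Lambda)^{-2(K-1)}$.
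3. *The width condition in Theorem 4.2 marks a jump.* For constant $\rho$ and large $d$, a gradient selector succeeds with $m=n=O(d^{k/2})$. Its sample complexity thus falls from $\tilde\Theta(d^{3k/4})$ to $\tilde\Theta(d^{k/2})$ when the width grows by a logarithmic factor.

## 5 Roadmap of Proofs

From here through Appendix C, write $Y=Y_k$, $N=N_k$ and $D=N/(d-1)$.

### 5.1 Pair Correlation

Let $h$ be a test, that is, a $\{0,1\}$-valued function of the data. Let $\xi_1,\dots,\xi_n$ be standard Gaussians, independent of each other and of the inputs. For a polynomial $f$ and $v>0$, put
$$h_{f,v}=h\big((x_i,\ f(x_i)+\sqrt v\,\xi_i)_{i\le n}\big),\qquad F(f,v)=\mathbb E\,h_{f,v}.$$
For a diagonal $N\times N$ matrix $\Gamma$ with entries in $\{0,1\}$, put
$$U_\Gamma=\sum_{i<j}\xi_i\xi_j\,Y(x_i)^\top\Gamma Y(x_j).$$
The *pair correlation* of $h$ is $\Delta(h)=\sup_{f,v,\Gamma}|\mathbb E[h_{f,v}U_\Gamma]|$.

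The summands of $U_\Gamma$ are orthogonal, and each has second moment $\operatorname{tr}\Gamma^2\le N$. Hence every test satisfies
$$\Delta(h)\le n\sqrt N.\tag{5}$$

### 5.2 Detailed Roadmap and Key Results

First, pair correlation controls how well a test can tell a degree-$k$ component from noise of the same energy.

**Theorem 5.1.** Let $g$ be a polynomial, let $\nu>0$ and $v-\nu\ge1/2$, and let $\theta$ be uniform on $\{\pm\sqrt{\nu/N}\}^N$. Then
$$\big|\mathbb E_\theta F(g+\theta^\top Y,\,v-\nu)-F(g,v)\big|\lesssim\nu\Big(\frac{\Lambda\,\Delta(h)}{N}+\sqrt{\frac nN}\Big).$$

Second, bounded memory limits pair correlation.

**Theorem 5.2.** If $h$ is computed deterministically with $B$ bits and $T$ passes, then
$$\Delta(h)\lesssim\Lambda^{k+2}\Big(n\sqrt R+\sqrt{nRD}+\sqrt{nN}\,R^{1/4}\Big).$$

The first two terms produce the first two phases. The proof rests on the next two lemmas. Let $\kappa=k(k+d-2)$ and
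$$A(u)=\kappa^{-1/2}\,\nabla Y(u)\in\mathbb R^{d\times N},$$
where the columns of $\nabla Y$ are the tangential gradients of the harmonics.

**Lemma 5.3.** Let $u$ be uniform on the sphere and let $G\sim\mathcal N(0,I_d)$ be independent of it. Then
$$\mathbb E[A(u)^\top A(u)]=I_N,\qquad A(u)A(u)^\top=D\,(I_d-uu^\top).$$
Moreover, there are a uniformly distributed point $x=x(u,G)$ and a number $|\lambda|\le2k$ such that
$$Y(x)=\lambda\,\mathbb E[A(u)^\top G\mid x].$$

**Lemma 5.4.** Let $u_1,\dots,u_n$ be i.i.d. uniform, and let $I_1,J_1,I_2,J_2,\dots$ be disjoint index sets of size at most $t$. Let $A_H$ be the vertical stack of the matrices $A_i=A(u_i)$ for $i\in H$. Then the block-diagonal matrix $M=\bigoplus_bA_{I_b}\Gamma A_{J_b}^\top$ satisfies
$$\mathbb E\|M\|^2\lesssim t^2+\Lambda tD+\Lambda^{k+3}N.$$

### 5.3 Novel Proof Strategies

Three ingredients come from earlier work. Controlling a distinguishing advantage by second derivatives along a stopped random walk follows [16, 17, 18]. Multi-scale reductions from streaming to two-party communication appear in [8, 9]. The bound on bilinear correlations of protocols is from [15] and is closely related to [14].

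The new step is Lemma 5.3, which resembles the Maurey–Pisier argument [19], combined with Lemma 5.4. Once the points $u_i$ are made public, the degree-$k$ kernel becomes a bilinear form in private Gaussian vectors. A feature vector $Y(x)$ has squared norm $N$, whereas $A(u)$ spreads the same energy over $d-1$ directions and has squared operator norm $N/(d-1)$. This is how the proof charges the learner for storing an input. With $N$ in place of $D$, the memory-dependent bound at constant $\rho$ would be only $d^k/R$, which misses both of the first two phases.

Theorem 5.1 also lowers the noise variance along the random walk. This cancels the diagonal terms on average and ends at targets that satisfy (2) exactly.

## 6 Conclusion

Resolving channel $k$ has sample complexity $\tilde\Theta(n_k(BT))$, and one-step channel attention with random or stored neurons attains it. The results concern the selection stage and make no claim about the risk of the subsequent regression. They leave open the exact logarithmic factors, reshuffling over many passes, and the case where $BT>d^2/\rho^2$ but $B$ is too small to hold one example.

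## Appendix A. Mathematical Tools

The constants in this section are absolute.

**Theorem A.1** ([15, Theorem 1.2]). Suppose $h:\{\pm1\}^p\times\{\pm1\}^p\to\{0,1\}$ is computed by a deterministic two-party protocol with at most $b$ bits. For independent uniform inputs $\epsilon,\epsilon'$,
$$\sum_{a\le p}\big|\mathbb E[h(\epsilon,\epsilon')\epsilon_a\epsilon'_a]\big|\le C\sqrt b.$$

**Theorem A.2** ([25, Theorem 5.1]). For independent positive semidefinite $p\times p$ random matrices $Z_i$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\Big\|\sum_i\mathbb EZ_i\Big\|+C\log(2p)\,\mathbb E\max_i\|Z_i\|.$$

**Theorem A.3** ([26, Theorem 1.1]). Let $z_1,\dots,z_n\in\mathbb R^p$ be i.i.d. with $\mathbb Ezz^\top=I$ and $\mathbb E\langle z,e\rangle^4\le H$ for all unit vectors $e$. If $n\ge CH(p+\log(2/\delta))$, then $\sum_iz_iz_i^\top\succeq\frac n2I$ with probability at least $1-\delta$.

## Appendix B. Technical Background about Harmonic Analysis on Spheres

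Let $\kappa_\ell=\ell(\ell+d-2)$. Facts (B1)–(B3) are standard [27], and (B4) is hypercontractivity on the sphere [28].

**(B1)** We have $Y_\ell(x)^\top Y_\ell(x')=N_\ell P_\ell(\langle x,x'\rangle)$. On $[-1,1]$, $|P_\ell|\le1$ and $|P_\ell'|\le P_\ell'(1)=\kappa_\ell/(d-1)\le\ell^2$. For $\ell\ge1$, $P_\ell$ has a zero in $[0,1)$.

**(B2)** We have $\mathbb E[\nabla Y_\ell^\top\nabla Y_\ell]=\kappa_\ell I$. The entries of $\nabla Y_\ell$ are polynomials of degree at most $\ell+1$.

**(B3)** If $x^\perp$ is a uniform unit vector orthogonal to $x$, then
$$\mathbb E\,Y_\ell(x\cos\alpha+x^\perp\sin\alpha)=P_\ell(\cos\alpha)\,Y_\ell(x).$$

**(B4)** A polynomial $p$ of degree at most $s$ satisfies $\|p\|_{L^q}\le(q-1)^{s/2}\|p\|_{L^2}$ for $q\ge2$. In particular, $\mathbb E[p_1^2p_2^2]\le9^L\,\mathbb E[p_1^2]\,\mathbb E[p_2^2]$ for polynomials of degree at most $L$.

## Appendix C. Detailed Proofs

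### C.1 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Let $g$ be the polynomial of degree $k-1$ whose degree-$\ell$ coefficients all equal $\sqrt{\rho/N_\ell}$. Compare two models:

- the target is $g$ and the noise is $\mathcal N(0,1)$;
- the target is $g+\theta^\top Y$, with $\theta$ uniform on $\{\pm\sqrt{\rho/N}\}^N$, and the noise is $\mathcal N(0,1-\rho)$.

All these targets are admissible, since their squared norms are at most $(L+1)/4\le\gamma^2$. The means of $h=\mathbf 1\{\hat\ell\ge k\}$ under the two models differ by at least $1/3$. Fix a value of $\omega$ for which this remains true. Theorem 5.1 gives
$$1\lesssim\rho\Big(\frac{\Lambda\Delta(h)}N+\sqrt{\frac nN}\Big).\tag{6}$$
Inserting (5) shows that every selector, with or without resource limits, needs
$$n\gtrsim\frac{\sqrt N}{\rho\Lambda}.\tag{7}$$

Now insert Theorem 5.2, and put $z=n\sqrt R/N$. Since $n/N\le z$ and $\rho\le1$,
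$$\Lambda^{-k-3}\lesssim\rho z+\sqrt{\rho z}+\sqrt{\frac{\rho^2nR}{dN}}.$$
Hence either $\rho z\gtrsim\Lambda^{-2k-6}$ or $\rho^2nR/(dN)\gtrsim\Lambda^{-2k-6}$. Together with (7) and $N\asymp d^k$, this proves the theorem. ∎

**Proof of Theorem 4.2.** Use the same two models. Fix the directions and the internal randomness so that $h$ has advantage at least $1/3$.

Let $\psi_1,\dots,\psi_p$ be an orthonormal basis for the span of the functions $P_\ell(\langle\cdot,q_r\rangle)$, so that $p\le(L+1)m$. Let $\Psi\in\mathbb R^{n\times2p}$ have the columns $(\psi_a(x_i)\mathbf 1\{i\in H\})_{i\le n}$, for $a\le p$ and $H\in\{I,I'\}$. Let $\Pi$ be the orthogonal projection onto their span. Given the inputs, both gradient fields depend on the labels only through $\Pi y$. Thus $h_{f,v}$ is a function of the inputs and $\Pi\xi$.

By (7), a small constant in the condition on $m$ makes $n/p$ exceed any prescribed constant. Apply Theorem A.3 and (B4) to each half of the sample. They show that the event $\Omega=\{\Psi^\top\Psi\succeq\frac n4I\}$ has probability at least $5/6$. This event depends only on the inputs. Replace $h$ by $h\mathbf 1_\Omega$, which has advantage at least $1/6$ and so still satisfies (6).

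Write $2U_\Gamma=\xi^\top W\xi$, where $W_{ij}=\mathbf 1\{i\ne j\}Y(x_i)^\top\Gamma Y(x_j)$. Since $\operatorname{tr}W=0$,
$$\mathbb E[2U_\Gamma\mid (x_i)_i,\Pi\xi]=\xi^\top\Pi W\Pi\xi-\operatorname{tr}(\Pi W\Pi).$$
Given the inputs, the right side has second moment $2\|\Pi W\Pi\|_F^2$. Therefore
$$|\mathbb E[h_{f,v}U_\Gamma]|\le\mathbb E\big[\mathbf 1_\Omega\|\Pi W\Pi\|_F\big]\le\frac4n\,\mathbb E\|\Psi^\top W\Psi\|_F.$$

Put $z_a=\psi_aY$ and $\mu_a=\mathbb Ez_a$. By (B4), $\mathbb Ez_az_a^\top\preceq9^LI$. By Bessel's inequality, the matrix with columns $\mu_a$ has norm at most $1$, so $\sum_{a,b}(\mu_a^\top\Gamma\mu_b)^2\le p$.

Each entry of $\Psi^\top W\Psi$ has the form $\sum_{i\in H,\,j\in H',\,i\ne j}z_a(x_i)^\top\Gamma z_b(x_j)$. Split $z_a$ and $z_b$ into their means and centered parts.

- The constant part is at most $n^2|\mu_a^\top\Gamma\mu_b|$ in absolute value.
- The two linear parts have second moment $O(n^3)$.
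- The remaining part has second moment $O(n^2N)$, because terms with different unordered pairs $\{i,j\}$ are orthogonal and each has second moment $O(N)$.

It follows that $\mathbb E\|\Psi^\top W\Psi\|_F^2\lesssim n^4p+p^2(n^3+n^2N)$. As $p\le n$, we obtain $\Delta(h)\lesssim n\sqrt m+m\sqrt N$. Then (6) becomes
$$1\lesssim\frac{\rho\Lambda n\sqrt m}{N}+\frac{\rho\Lambda m}{\sqrt N}+\rho\sqrt{\frac nN}.$$
The condition on $m$ lets us absorb the middle term. A constant lower bound on either remaining term gives the claim. ∎

### C.2 Proofs for Results in Section 5.2

**Proof of Theorem 5.1.** Let $W_1,\dots,W_N$ be independent standard Brownian motions, independent of the inputs and of $\xi$. Let $\zeta_j$ be the exit time of $W_j$ from $(-1,1)$, and put $p(s)=\Pr[\zeta_j>s]$. The identities $\mathbb E\zeta_j=1$ and $\mathbb Ee^{\zeta_j}=1/\cos\sqrt2$ give $\int_0^\infty p=1$ and $p(s)\le7e^{-s}$. Define
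$$\theta_j(s)=\sqrt{\nu/N}\,W_j(s\wedge\zeta_j),\qquad v(s)=v-\nu\int_0^sp,\qquad \Gamma(s)=\operatorname{diag}(\mathbf 1\{s<\zeta_j\}).$$
The process $(\theta(s),v(s))$ starts at $(0,v)$. It converges almost surely to $(\theta,v-\nu)$, with $\theta$ distributed as in the theorem.

Let $\Phi(\vartheta,u)=F(g+\vartheta^\top Y,u)$, and write $Y^{(j)}$ for the coordinates of $Y$. Differentiating the Gaussian density of the labels shows that $\Phi$ is smooth for $u>0$. With $h$ standing for $h_{g+\vartheta^\top Y,u}$,
$$\partial_{\vartheta_j}^2\Phi=\frac1u\mathbb E\Big[h\Big\{\Big(\sum_i\xi_iY^{(j)}(x_i)\Big)^2-\sum_iY^{(j)}(x_i)^2\Big\}\Big],\qquad \partial_u\Phi=\frac1{2u}\mathbb E\Big[h\sum_i(\xi_i^2-1)\Big].$$
The process stays in a compact set with $u\ge1/2$. Itô's formula and the identity $\|Y(x)\|^2=N$ therefore give
$$\mathbb E\Phi(\theta,v-\nu)-\Phi(0,v)=\frac\nu N\int_0^\infty\frac1{v(s)}\,\mathbb E\Big[h_{g+\theta(s)^\top Y,\,v(s)}\Big(U_{\Gamma(s)}+\tfrac12V_s\Big)\Big]ds,$$
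where
$$V_s=\sum_i(\xi_i^2-1)\sum_j\big(\Gamma_{jj}(s)-p(s)\big)Y^{(j)}(x_i)^2.$$

Conditioning on the Brownian motions bounds the expectation involving $U_{\Gamma(s)}$ by
$$\Delta(h)\Pr[\Gamma(s)\ne0]\le\Delta(h)\min\{1,7Ne^{-s}\}.$$
This integrates to $O(\Lambda\Delta(h))$.

The $\Gamma_{jj}(s)$ are independent with mean $p(s)$. By (B4), $\mathbb EV_s^2\le2\cdot9^L\,nN\,p(s)$. Since $0\le h\le1$, the term involving $V_s$ integrates to $O(\sqrt{nN})$. ∎

The next proof uses a Gaussian form of Theorem A.1.

**Lemma C.1.** Suppose Alice and Bob hold independent standard Gaussian vectors $G,G'$ and compute $h\in\{0,1\}$ with at most $b$ bits of communication. Then every fixed matrix $M$ satisfies
$$|\mathbb E[h\,G^\top MG']|\le C\sqrt b\,\|M\|.$$

**Proof of Theorem 5.2.** Fix $f,v,\Gamma$. As a function of the stream $(x_i,\xi_i)$, the test $h_{f,v}$ is again computed with $B$ bits and $T$ passes. We denote it by $h$.

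*Step 1: scales.* For each power of two $t<n$, cut the indices into consecutive intervals $I_1,J_1,I_2,J_2,\dots$ of length $t$. The last interval may be shorter. Let $U_t$ be the part of $U_\Gamma$ indexed by $\bigcup_bI_b\times J_b$. Each pair $i<j$ occurs at exactly one scale, so $U_\Gamma=\sum_tU_t$. Since $U_t$ has at most $nt$ orthogonal summands,
$$|\mathbb E[hU_t]|\le\sqrt{ntN}.\tag{8}$$

*Step 2: linearization.* Generate the inputs as $x_i=x(u_i,G_i)$ from independent copies of the pair in Lemma 5.3. The pairs $(u_i,G_i)$ remain independent given all the inputs and $\xi$, and $h$ depends only on the inputs and $\xi$. Hence
$$\mathbb E[hU_t]=\lambda^2\,\mathbb E\Big[h\sum_b\sum_{i\in I_b,\,j\in J_b}\xi_i\xi_j\,G_i^\top A_i\Gamma A_j^\top G_j\Big].\tag{9}$$

*Step 3: communication.* Condition on all $u_i$ and $\xi_i$. Give Alice the $G_i$ with $i\in\bigcup_bI_b$, and give Bob the others. Each player can run the algorithm through one of their intervals and then announce its state. This computes $h$ with at most $BT\lceil n/t\rceil\le2nR/t$ bits.

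The bilinear form in (9) has operator norm at most $\|M\|\max_i\xi_i^2$, with $M$ as in Lemma 5.4. The vector $\xi$ is independent of $M$, and $\mathbb E\max_i\xi_i^2\lesssim\Lambda$. Lemmas C.1 and 5.4 give
$$|\mathbb E[hU_t]|\lesssim\Lambda\sqrt{nRt}+\Lambda^{3/2}\sqrt{nRD}+\Lambda^{(k+5)/2}\sqrt{nRN/t}.\tag{10}$$

*Step 4: summation.* Apply $\min\{a,b+c\}\le b+\sqrt{ac}$, where $a$ is the bound (8) and $c$ is the last term of (10). This yields
$$|\mathbb E[hU_t]|\lesssim\Lambda n\sqrt R+\Lambda^{3/2}\sqrt{nRD}+\Lambda^{(k+5)/4}\sqrt{nN}\,R^{1/4}.$$
There are $O(\Lambda)$ scales, and each exponent of $\Lambda$ above is at most $k+1$. ∎

### C.3 Proofs of the Lemmas

**Proof of Lemma 5.3.** The first identity is (B2). Differentiate (B1) tangentially in both variables and set both equal to $u$. This gives $\nabla Y(u)\nabla Y(u)^\top=NP_k'(1)(I-uu^\top)$, which is the second identity.

Let $\phi(\alpha)=P_k(\cos\alpha)$. We have $\phi(0)=1$, and $\phi$ vanishes somewhere in $(0,\pi/2]$. So we can fix $\alpha$ with $|\phi'(\alpha)|\ge2/\pi$. Put
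$$\bar G=(I-uu^\top)G,\qquad e=\bar G/\|\bar G\|,$$
$$x=u\cos\alpha+e\sin\alpha,\qquad x^\perp=u\sin\alpha-e\cos\alpha.$$
The pair $(u,e)$ is a uniform orthonormal pair, independent of $\|\bar G\|$. The same is then true of $(x,x^\perp)$.

The great circle $s\mapsto x\cos s+x^\perp\sin s$ passes through $u$ at $s=\alpha$ with velocity $-e$. Therefore
$$\nabla Y(u)^\top G=-\|\bar G\|\,\frac{d}{ds}Y(x\cos s+x^\perp\sin s)\Big|_{s=\alpha}.$$
Taking the conditional expectation and using (B3),
$$\mathbb E[\nabla Y(u)^\top G\mid x]=-\mathbb E\|\bar G\|\;\phi'(\alpha)\,Y(x).$$
Comparing the Euclidean and $\ell^1$ norms in $u^\perp$ gives $\mathbb E\|\bar G\|\ge\sqrt{2(d-1)/\pi}$. Also $\kappa\le k^2(d-1)$. The claim thus holds with $|\lambda|\le(\pi/2)^{3/2}k\le2k$. ∎

**Proof of Lemma 5.4.** Let $i$ range over $\bigcup_bI_b$ and $j$ over $\bigcup_bJ_b$, and let $b(i),b(j)$ denote their blocks. Every matrix below has dimension at most $n(N+d)$, so the logarithm in Theorem A.2 is $O(\Lambda)$. By Lemma 5.3, $\|A_i\|^2=D$ and $\|A_i\|_F^2=N$.

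(i) Let $X_1=\max_b\|A_{I_b}\|^2=\|\bigoplus_b\sum_{i\in I_b}A_i^\top A_i\|$. Theorem A.2 gives
$$\mathbb EX_1\lesssim t+\Lambda D.$$

(ii) Let $X_2=\max_{i,j}\|A_i\Gamma A_j^\top\|_F^2$. For fixed $u_j$, the entries of $A_i\Gamma A_j^\top$ are polynomials in $u_i$ of degree at most $k+1$. Their second moments sum to $\|\Gamma A_j^\top\|_F^2\le N$. By (B4) and Minkowski's inequality, $\|A_i\Gamma A_j^\top\|_F^2$ has $L^q$ norm at most $(2q)^{k+1}N$. Taking $q=\Lambda$,
$$\mathbb EX_2\le n^{2/q}(2q)^{k+1}N\lesssim\Lambda^{k+1}N.$$

(iii) Let $X_3=\max_j\|A_{I_{b(j)}}\Gamma A_j^\top\|^2$. Then $X_3=\|\sum_iZ_i\|$, where
$$Z_i=\bigoplus_j\mathbf 1\{b(j)=b(i)\}\,A_j\Gamma A_i^\top A_i\Gamma A_j^\top.$$
Given all $u_j$, these matrices are independent and positive semidefinite. Their means sum to a matrix of norm at most $tD$, and $\max_i\|Z_i\|\le X_2$. Theorem A.2 gives
$$\mathbb EX_3\lesssim tD+\Lambda^{k+2}N.$$

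(iv) Finally, $MM^\top=\sum_jZ_j'$, where the only nonzero block of $Z'_j$ is $A_{I_{b(j)}}\Gamma A_j^\top A_j\Gamma A_{I_{b(j)}}^\top$. Given all $u_i$, these matrices are independent and positive semidefinite. Their means sum to a matrix of norm at most $tX_1$, and $\max_j\|Z_j'\|=X_3$. Hence
$$\mathbb E\|M\|^2\lesssim t\,\mathbb EX_1+\Lambda\,\mathbb EX_3\lesssim t^2+\Lambda tD+\Lambda^{k+3}N.\qquad∎$$

**Proof of Lemma C.1.** Pad the two vectors to a common dimension $p$. Every matrix of norm at most $1$ is a convex combination of orthogonal matrices, and Bob may rotate his input. So it suffices to treat $M=I_p$.

Give the players independent uniform arrays $\epsilon,\epsilon'\in\{\pm1\}^{p\times r}$. Let $S_a=r^{-1/2}\sum_j\epsilon_{aj}$, and define $S_a'$ in the same way. Using the quantile coupling and private randomness, Alice turns $S$ into an exactly standard Gaussian vector $G$, and Bob turns $S'$ into $G'$. The central limit theorem and the equality of second moments give $\mathbb E\|G-S\|^2\to0$ as $r\to\infty$, and likewise for Bob.

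Now $h(G,G')$ is a mixture of deterministic $b$-bit protocols on $(\epsilon,\epsilon')$. With the second index taken modulo $r$,
$$\langle S,S'\rangle=\frac1r\sum_{s=1}^r\ \sum_{a,j}\epsilon_{a,j}\,\epsilon'_{a,j+s}.$$
For each shift $s$, Theorem A.1 applies after permuting Bob's coordinates. Thus $|\mathbb E[h\langle S,S'\rangle]|\le C\sqrt b$. Letting $r\to\infty$ finishes the proof. ∎

### C.4 Proof of Remark 4.3

*Part 1.* Start from the target of degree $k-2$ with coefficients $\sqrt{\rho/N_\ell}$ and Gaussian noise of variance $1+2\rho$. One application of Theorem 5.1 moves energy $2\rho$ from the noise to channel $k-1$. Alternatively, two applications move energy $\rho$ to each of the channels $k-1$ and $k$. The two outcomes have noise $\mathcal N(0,1)$ and admissible targets of degrees $k-1$ and $k$. So the selector has advantage at least $1/9$ in one of the three comparisons. The proof of Theorem 4.1 then gives the bound with $n_{k-1}$ or with $n_k\ge n_{k-1}$.

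*Part 2.* Index the examples by the first order. For a pair $i<j$ and each order $o$, record the scale $t_o$ at which the pair occurs in Step 1 and which member comes first. There are at most $(C\Lambda)^K$ such types.

Fix a type. In each order $o$, it places $i$ on one side (left or right) of its interval of length $2t_o$ and places $j$ on the other. Give Alice the indices that lie on the side of $i$ in every order, and give Bob those that lie on the side of $j$ in every order. Condition on all other examples.

The pairs of this type are exactly the Alice–Bob pairs that share an interval of length $2t_o$ in every order. They form products $I_b\times J_b$ of disjoint sets of size at most $t=\min_ot_o$. The simulation costs at most $2nR/t$ bits. So (8) and (10) hold for each type, and the bound on $\Delta(h)$ grows by a factor of at most $(C\Lambda)^{K-1}$. The proof of Theorem 4.1 squares this factor.

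*Part 3.* Take $m=n\le\sum_{\ell\le L}N_\ell$ and independent uniform directions. At $a=0$ and $\tau_\ell=N_\ell$, the full-sample gradient in $a$ is a nonzero multiple of $Zy$, where $Z_{ri}=\sum_\ell Y_\ell(q_r)^\top Y_\ell(x_i)$.

The polynomial $\det Z$ is nonzero when $q_i=x_i$ and the feature vectors are linearly independent. It is therefore nonzero almost surely, and the gradient determines all labels. The selector can then compute the stored-neuron statistic with $n/2$ neurons. By Lemma D.1, $n\asymp d^{k/2}/\rho$ suffices. ∎

## Appendix D. Proofs for Channel Selection

**Lemma D.1.** In exact arithmetic, both variants of Algorithm 1 have $\mathbb E\tau_\ell=\nu_\ell$. At any permitted width,
$$\Pr\big[|\tau_\ell-\nu_\ell|\ge\tfrac14\max\{\nu_\ell,\rho\}\big]$$
is $O(E_{\rm ran})$ for random neurons and $O(E_{\rm sto})$ for stored neurons.

**Proof.** The vector $yY_\ell(x)$ has mean $\beta_\ell$. By (B4), its covariance is at most $(9^L\gamma^2+1)I$. Let $\hat\beta$ and $\hat\beta'$ be its averages over disjoint samples of sizes $s$ and $s'$, with covariances $\Sigma$ and $\Sigma'$. Then $\langle\hat\beta,\hat\beta'\rangle$ has mean $\nu_\ell$ and variance
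$$\beta_\ell^\top(\Sigma+\Sigma')\beta_\ell+\operatorname{tr}(\Sigma\Sigma')\lesssim\frac{\nu_\ell}{s}+\frac{\nu_\ell}{s'}+\frac{N_\ell}{ss'}.\tag{11}$$

For stored neurons, (B1) gives $\tau_\ell=\langle\hat\beta,\hat\beta'\rangle$ with $s=m$ and $s'=n/2$.

For random neurons, take $s=s'=n/2$, and put $\hat f=\hat\beta^\top Y_\ell$ and $\hat f'=\hat\beta'^\top Y_\ell$. Then
$$\tau_\ell=\frac1m\sum_r\hat f(q_r)\hat f'(q_r).$$
Its conditional mean given the data is $\langle\hat\beta,\hat\beta'\rangle$. For fixed $q$, the values $\hat f(q)$ and $\hat f'(q)$ are independent, and each has second moment at most $(\beta_\ell^\top Y_\ell(q))^2+CN_\ell/n$. By (B4), the expected conditional variance is $O\big((\nu_\ell^2+N_\ell^2/n^2)/m\big)$. The total variance is this quantity plus (11).

In both cases, Chebyshev's inequality gives the expressions in (3). ∎

**Proof of Theorem 3.1.** *Memory.* Except with probability $(\gamma^2+1)/n$, every label satisfies $|y_i|\le n$. All stored numbers are then bounded by a fixed polynomial in $n$ and $d$. Store them on a grid of mesh $\eta$, rounding toward zero so that stored inputs remain in the unit ball.

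There are polynomially many roundings, since $m\le n^2$. By (B1), each changes $\tau_\ell$ by at most $\eta\operatorname{poly}(n,d)$. Thus $O(\Lambda)$ bits per number keep the total error below $\rho/4$. A random neuron needs one number and a stored neuron needs $d+1$. The widths in Section 3 therefore fit in $B$ bits when $C_1$ is large.

*Error probability.* Either $\nu_\ell=0$ or $\nu_\ell\ge\rho$. So a wrong decision on channel $\ell$ implies the event in Lemma D.1. It remains to show that $\min\{E_{\rm ran},E_{\rm sto}\}=O(1/C_*)$ for every $\ell\le k$. Throughout, $\rho n\ge C_*d^{k/2}$ and $N_\ell\lesssim d^k$.

- If $R\le C_*\Lambda d^2/\rho^2$, the hypothesis gives $n\ge\sqrt{C_*\Lambda}\,d^k/(\rho\sqrt R)$. Also $m_{\rm ran}\gtrsim\min\{R/\Lambda,n^2\}$. Every term of $E_{\rm ran}$ is then $O(1/C_*)$. This case uses only $B\ge C_*\Lambda$.
- Otherwise, the hypothesis gives $n\ge C_*\Lambda d^{k+1}/(\rho^2R)$. Also $m_{\rm sto}\gtrsim\min\{R/(d\Lambda),n\}$, so $\rho m_{\rm sto}\gtrsim C_*$. Both terms of $E_{\rm sto}$ are then $O(1/C_*)$.

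A union bound over $\ell\le k$ completes the proof. ∎

## Appendix E. Existing Works about Testing with Limited Resources

The square-root dependence on dimension in (7) is classical for dense signal detection [5, 6]. The statistics in Algorithm 1 are cross U-statistics [20], compressed by random features or by Nyström landmarks [23]. The number of random features or projections needed for kernel testing is studied in [21, 22, 24]. Those works analyze particular families of tests, whereas Theorem 4.1 covers all selectors with a given memory and number of passes.

Sample–memory tradeoffs are known for uniformity testing [7, 8], tensor PCA [10] and planted structures [11]. The recent paper [12] studies such tradeoffs for high-dimensional testing in the single-pass model. Brown, Bun and Smith [13] give learning problems in which the memory must grow with the length of an example. The factor $d$ in our middle phase expresses a similar phenomenon. We are not aware of an earlier result that gives the tradeoff (4) or the threshold at which stored inputs overtake random features.
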